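\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{intuition}[1]{\begin{quote}\small\textbf{Intuition: #1.} }{\end{quote}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gV}{\mathcal{V}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\gM}{\mathcal{M}}
\newcommand{\gN}{\mathcal{N}}

\title{Identifiable Object Representations\\ from an Optimal Number of Occluded Views}
\author{Claude}
\date{Autonomous unpublished manuscript}

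\begin{document}
\maketitle

\begin{abstract}
Under occlusion, a few images of a scene need not determine its objects. The multi-view identifiability theorem of Kori, Toni and Glocker nevertheless assumes weakly injective decoders, and its proof compares two models at the same viewpoints. We remove both restrictions and find how many views are needed. Let the content have dimension $n$, and let the decoder have at most $L$ affine pieces at each viewpoint. Assume that different scenes look different from somewhere, and that an image determines its viewpoint through some unknown function. Then $\lfloor n\log_2(2L)\rfloor+1$ unlabelled views per scene identify the content up to one global affine map. This holds for every real-analytic prior, for every pattern of occlusion, and against learners of any size. The bound is optimal up to a constant factor: $\frac1{24}n\log_2L$ views can fail even when the decoder and the viewpoints are known. For independent Gaussian-mixture slots, we also determine exactly when the affine map must act on each object separately.
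\end{abstract}

\section{Introduction}

An object-centric representation should describe the objects in a scene, including those that a particular camera misses. One image cannot do this, since objects hide one another and different shapes can have the same projection. It is therefore natural to learn from several views of each scene, and to ask whether the resulting representation is unique.

\citet{kori2025} pose this question for View-Invariant Slot Attention (VISA). In their model, content and viewpoints are drawn from Gaussian mixture models (GMMs), and a shared decoder renders each view. Their main result, Theorem~5.3, states that weakly injective piecewise affine decoders identify the content up to a slot permutation and an affine map common to all slots. This relation is written $\sim_s$.

Three difficulties remain. First, weak injectivity requires almost every observation to have finitely many explanations, and some observations to have exactly one. A hidden object can move without changing the images, and a decoder that ignores slot order has $K!$ explanations for a scene of $K$ distinct objects. Second, the proof holds the viewpoints fixed and gives the same ones to both models, although viewpoints are latent. Third, the proof produces an affine map between the laws of the concatenated slots. Such a map may mix objects, and it need not match the two codes of each individual scene.

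We address all three. We never invert the decoder. We instead recover the distribution of the \emph{appearance} of a scene, meaning the law of its image under a random viewpoint, and recover the content from that. Our contributions are as follows.
\begin{enumerate}[label=(\roman*)]
\item We prove that $\lfloor n\log_2(2L)\rfloor+1$ unlabelled views identify the number of slots, their dimension, and the code of every scene up to one affine map (Theorem~\ref{thm:main}). No genericity is assumed, and the chance that the sampled views reveal all objects may be arbitrarily small.
\item We show that this map differs from a $\sim_s$ equivalence only by a term in the sum of the slots. For independent slots we give a necessary and sufficient condition that excludes this term (Theorem~\ref{thm:slots}). We also identify the view representation (Theorem~\ref{thm:view}).
\item We prove a lower bound of the same order $n\log L$, using GMM content and Gaussian viewpoints. We also show that without some condition on the viewpoints no finite number of views suffices (Section~\ref{sec:optimal}).
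\end{enumerate}

\section{Related Works}

\paragraph{Identifiable object-centric learning.}
\citet{brady2023} and \citet{lachapelle2023} identify slots from the structure of an invertible decoder. \citet{kori2024,kori2025} use a mixture prior instead, following \citet{kivva2022}. The latter identify a GMM prior up to an affine map under weak injectivity, and also the decoder under injectivity. They remark that other analytic mixture families can be used. Our analytic continuation step is theirs.

The strongest result we know for non-injective piecewise affine decoders is that of \citet{wu2026}. It needs only one observation and allows discontinuities. However, every affine branch must be invertible, and identifying the decoder requires, among other conditions, a prior with no affine symmetry. Occlusion violates the first requirement, and exchangeable slots violate the second.

\paragraph{Multiview nonlinear ICA.}
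\citet{gresele2020} and \citet{vonkugelgen2021} recover shared content from invertible views. \citet{yao2024} let each view be an invertible function of a fixed subset of the latents, and identify shared blocks up to smooth bijections. \citet{gao2026} obtain affine identifiability in temporal models with known visibility masks and a mode that observes the full state. In our setting, what is visible is unknown and depends on the scene.

\paragraph{Mixtures with grouped samples.}
Views of a scene are grouped samples from a mixture. \citet{vandermeulen2019} show that groups of size $2m$ determine a mixture of $m$ arbitrary measures. Their argument also begins by cancelling common components. Logarithmic bounds for finite mixtures appear in \citet{allman2009} and in the partial identification method of \citet{wigderson2016}, whose halving argument we use. Our mixtures have a continuum of components, so these results do not apply directly. The new steps are a reduction to a single finitely supported posterior, a bound on its support, and a matching lower bound within the class of GMM priors and continuous decoders.

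\section{Preliminaries}

\textbf{Piecewise affine maps.}
A map is \emph{piecewise affine} if its domain is a finite union of closed polyhedra on each of which it is affine. Such a map is continuous. A set is \emph{semilinear} if it is a finite union of sets, each defined by finitely many affine equations and strict affine inequalities. Semilinear sets are closed under Boolean operations and projections, and hence under first-order definitions \citep[Ch.~1]{dries1998}. Their boundaries lie in finitely many hyperplanes.

\medskip\noindent
\textbf{Gaussian mixtures.}
All GMMs are finite and have positive definite covariances. Their densities are real analytic. A GMM determines its distinct components and their weights \citep{yakowitz1968}.

\medskip\noindent
\textbf{Identifiable representations.}
In \citet{kori2024,kori2025}, two models are $\sim_s$ equivalent if the contents they assign to each observation differ by a slot permutation and one affine map applied to every slot. Injectivity and GMM priors alone do not give this. Take standard Gaussian content $c$ and viewpoint $v$, a single view $f(c,v)=(c,v)$, and a second decoder that first rotates $(c,v)$. The two models have the same data distribution, but the rotation can mix slots with each other or with $v$.

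\section{Multi-View Formalism}

The content is $c=(c_1,\dots,c_K)\in\gC=(\R^d)^K$, where $K\ge1$ and $d\ge2$. Put $n=Kd$, and let $\Gamma$ be the group of slot permutations acting on $\gC$.

\begin{definition}[Model]
A model $\gM$ consists of $K$, $d$ and the following data:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item a $\Gamma$-invariant real-analytic probability density $p$ on $\gC$;
\item a probability measure $\nu$ whose support $\gV\subseteq\R^{d_v}$ is a finite union of closed polyhedra;
\item a piecewise affine decoder $f:\gC\times\gV\to\R^D$ with $f(Pc,v)=f(c,v)$ for all $P\in\Gamma$.
\end{enumerate}
It generates $V$ views by drawing $c\sim p$ and $v^1,\dots,v^V\sim\nu$ independently and returning $x^i=f(c,v^i)$. It has \emph{at most $L$ pieces} if, for each $v$, there are $L$ affine maps such that $f(\cdot,v)$ agrees with one of them at every point.
\end{definition}

This follows the graphical model of VISA. As in the proofs of \citet{kori2025}, the view transformation is absorbed into a piecewise affine decoder. The view prior may be a GMM or a distribution on finitely many cameras. Invariance of $p$ costs nothing, since averaging $p$ over $\Gamma$ does not change the data. A decoder with ordered slots is covered by taking $K=1$ and $d=n$. Independent additive Gaussian noise of known covariance can be removed by dividing characteristic functions, so we omit it.

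\medskip\noindent
\textbf{Appearance and scene law.}
The \emph{appearance} of $c$ is the measure $\mu_c=f(c,\cdot)_\sharp\nu$. Its support is the closed set $\gX_c=f(c,\gV)$. The map $c\mapsto\mu_c$ is continuous into the Polish space of probability measures on $\R^D$ with the weak topology. The \emph{scene law} $\Lambda$ is the law of $\mu_c$ when $c\sim p$. The law of $V$ views is
\[
M_V(\Lambda)=\int\mu^{\otimes V}\,\Lambda(d\mu).
\]
It determines the integral of every polynomial of degree at most $V$ in the numbers $\mu(B)$, where the sets $B$ are Borel.

\medskip\noindent
\textbf{Compatible contents.}
For images $y=(x^1,\dots,x^q)$, let
\[
\gC(y)=\{c\in\gC: x^i\in\gX_c\text{ for all }i\}.
\]
This set replaces the inverse of the decoder. It is often infinite. Tildes will denote the objects of a second model $\tilde\gM$, whose dimensions, view space and number of pieces may all differ from those of $\gM$.

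\begin{definition}[Alignment]
An \emph{alignment} is an affine bijection $h:\gC\to\tilde\gC$ such that $h_\sharp p=\tilde p$ and $\tilde\mu_{h(c)}=\mu_c$ for every $c$. We write $\gM\sim_s\tilde\gM$ if some alignment has the form $h(c)_k=Hc_k+a$.
\end{definition}

An alignment gives $\tilde\gC(y)=h(\gC(y))$ for every tuple of images $y$. It also carries the joint law of the content and any number of views in $\gM$ to that in $\tilde\gM$, so it matches the posteriors. When the images determine the content up to slot order, our $\sim_s$ is the relation of \citet{kori2025}.

\section{Theoretical Analysis}

We state the assumptions and results here. Complete proofs are in Appendix~\ref{app:proofs}.

\begin{assumption}[Distinguishability]\label{ass:dist}
If $\mu_c=\mu_{c'}$, then $c'\in\Gamma c$.
\end{assumption}

Two contents with the same appearance cannot be told apart from any number of images, so recovering each scene requires this assumption. It concerns all viewpoints together and says nothing about what a given sample shows. Being global, it does not follow from weak injectivity. It does hold whenever finitely many images determine the content up to slot order.

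\begin{assumption}[Readable viewpoints]\label{ass:read}
There is a Borel map $r:\R^D\to\gV$ with $r(f(c,v))=v$ for all $c$ and $v$.
\end{assumption}

For instance, a fixed background may reveal the camera pose. VISA likewise infers the viewpoint from a single image. The map $r$ is unknown, and the main theorem assumes its existence only for the data-generating model.

\begin{example}[One visible object per image]
Let $d=2$, and fix pairwise non-parallel vectors $w_0,\dots,w_K$. Camera $(i,j)$ shows a background specific to that camera, together with the $j$th smallest of the numbers $w_i\cdot c_k$. Each image shows one coordinate of one object, and which object it is depends on the scene. Here $L=K$.

Assumption~\ref{ass:dist} holds by a classical argument \citep{heppes1956}. Suppose $c$ and $c'$ give the same images. In each of the $K+1$ directions, $c'_1$ has the same projection as some $c_k$. One index $k$ occurs twice, so $c'_1=c_k$. Remove both and repeat.
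\end{example}

The next definition measures how far a few fortunate views can narrow down a scene.

\begin{definition}[Ambiguity]
For $q,m\ge1$, let $Y_{q,m}$ be the semilinear set of $q$-tuples $y$ for which $\gC(y)$ consists of at most $m$ orbits of $\Gamma$. A model has \emph{ambiguity $(q,m)$} if $\mu_c^{\otimes q}(Y_{q,m})>0$ for almost every $c$.
\end{definition}

\begin{lemma}[Finite ambiguity]\label{lem:count}
A distinguishable model with readable viewpoints and at most $L$ pieces has ambiguity $(n,L^n)$.
\end{lemma}

\begin{proof}[Proof sketch]
Near almost every scene, some $n$ views jointly have a Jacobian of full rank. Their images almost surely avoid the ranges of all rank-deficient pieces. Each of the remaining pieces contributes at most one explanation.
\end{proof}

\begin{lemma}[Determination of the scene law]\label{lem:law}
Let $\gM$ have ambiguity $(q,m)$. Suppose that $V\ge q+2m$, or that viewpoints are readable and $V\ge q+\lfloor\log_2m\rfloor+1$. If $\Lambda'$ is the law of any random probability measure on $\R^D$ and $M_V(\Lambda')=M_V(\Lambda)$, then $\Lambda'=\Lambda$.
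\end{lemma}

\begin{proof}[Proof sketch]
Cancel the common part of $\Lambda$ and $\Lambda'$, and condition the two remainders on a tuple in $Y_{q,m}$. The first becomes a mixture of at most $m$ appearances. The other views then force the second to charge one of them, although the remainders are mutually singular.
\end{proof}

The competitor in Lemma~\ref{lem:law} is unrestricted. It may have any latent space, prior and measurable decoder, provided its views are conditionally i.i.d. When it is a distinguishable model, we obtain our main result.

\begin{theorem}[Affine equivalence under occlusion]\label{thm:main}
Let $\gM$ and $\tilde\gM$ be distinguishable models with the same law of $V$ views. Suppose that $\gM$ satisfies one of the following:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item it has readable viewpoints and at most $L$ pieces, and $V\ge\lfloor n\log_2(2L)\rfloor+1$;
\item it has readable viewpoints and ambiguity $(q,m)$, and $V\ge q+\lfloor\log_2m\rfloor+1$;
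\item it has ambiguity $(q,m)$, and $V\ge q+2m$.
\end{enumerate}
Then $\tilde K=K$ and $\tilde d=d$, and there is an alignment of the form
\begin{equation}\label{eq:form}
h(c)_k=Hc_k+G\sum_{j=1}^Kc_j+a,\qquad H,G\in\R^{d\times d},\quad a\in\R^d.
\end{equation}
\end{theorem}

\begin{intuition}{Affine equivalence}
Unfortunate viewpoints may hide objects in almost all samples. The data distribution still contains the fortunate ones. Among these, $n$ views leave at most $L^n$ scenes, and each further view can halve the list. Once one scene remains, a last view tests its whole appearance.
\end{intuition}

\begin{proof}[Proof sketch]
The two lemmas give equal scene laws. Matching equal appearances then relates the contents through finitely many affine maps. Each preserves the priors, by analyticity. Up to slot order, neighbouring maps can differ only by a shear or a reflection. A shear preserves no probability density, and a reflection would violate distinguishability. The single remaining map respects slot permutations, which gives \eqref{eq:form}.
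\end{proof}

\begin{remark}[Special cases]\label{rem:cases}
If almost every scene is determined by a single image with positive probability, (b) shows that two views suffice. The rotation in Section~3 shows that one does not.

If each $f(\cdot,v)$ is a ReLU or LeakyReLU network with $T$ hidden layers of width at most $W$, then (a) also holds with $V\ge n+\lfloor nT\log_2(\mathrm eW)\rfloor+1$; see Appendix~\ref{app:count}.

If every scene is photographed by the same indexed set $A$ of cameras, append the index to each image and take $\nu$ uniform on $A$. The joint law of the $|A|$ images determines $M_V$ for every $V$, so no additional images are needed.
\end{remark}

The form \eqref{eq:form} cannot be narrowed in general. Every invertible map of this form commutes with $\Gamma$, so $h_\sharp p$ and $f(h^{-1}(\cdot),\cdot)$ define a distinguishable model with the same data. The term $G$ can, however, be excluded for the priors used in probabilistic slot attention.

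Say that a law on $\R^d$ \emph{splits} if, in some affine coordinates, it is the law of a pair $(\xi,\eta)$ of independent vectors of positive dimensions. It has a \emph{Gaussian factor} if $\xi$ can be taken to be a standard scalar Gaussian. A GMM whose means affinely span $\R^d$ has no Gaussian factor, because each of its one-dimensional projections has at least two distinct components.

\begin{theorem}[Slot equivalence]\label{thm:slots}
Assume the hypotheses of Theorem~\ref{thm:main}.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Suppose that both models have independent slots, and that the slot law of $\gM$ is a GMM. If $K\ge3$ and this law has no Gaussian factor, or if $K=2$ and it does not split, then $\gM\sim_s\tilde\gM$. Both conditions are necessary: when the relevant one fails, some distinguishable model with the same priors and scene law is not $\sim_s$ equivalent to $\gM$.
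\item Suppose that $K\ge3$, and that $p$ and $\tilde p$ are GMMs whose covariances are block diagonal over slots. If some component of $p$ has two diagonal blocks with invertible difference, then $\gM\sim_s\tilde\gM$.
\end{enumerate}
\end{theorem}

\begin{intuition}{Slot equivalence}
With two objects whose colours are independent of their shapes, a model can store each colour with the other object's shape. With three or more objects, the only obstruction is an independent Gaussian attribute, which can be reflected about its average over the scene.
\end{intuition}

These theorems also give invariance to the choice of cameras. Suppose two models are fitted to the same content distribution under two view priors, possibly with disjoint supports, and Theorem~\ref{thm:main} applies to each. If $h_A$ and $h_B$ are the alignments, then $h_B\circ h_A^{-1}$ matches their codes for every scene. It acts slot by slot whenever both alignments do. Finally, the viewpoint is identified as well.

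\begin{theorem}[View equivalence]\label{thm:view}
In Theorem~\ref{thm:main}, suppose that both models have readable viewpoints, and that both view priors have real-analytic densities on their full Euclidean spaces. Then there is an affine bijection $\omega:\gV\to\tilde\gV$, independent of the content, such that
\[
\tilde f(h(c),\omega(v))=f(c,v)\qquad\text{for all }c,v.
\]
\end{theorem}

\section{Optimality}\label{sec:optimal}

\textbf{\textsc{Case Study 1: Too Few Views.}}
A dimension count suggests that about $n$ views should be enough. In fact the factor $\log L$ is needed, even for GMM content and Gaussian viewpoints.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $n\ge2$ be even and let $L\ge2^{12}$. There are two distinguishable models with $K=1$, $d=n$, readable viewpoints and at most $L$ pieces that have the following properties. They share their decoder and a standard Gaussian view prior. Their content priors are GMMs that are not affine images of each other. Their laws of $V$ views agree for every $V\le\frac1{24}n\log_2L$.
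\end{theorem}

\begin{proof}[Proof sketch]
Split the content into $n/2$ planes and cut each plane into sectors. Label the sectors by binary words of length $\Theta(\log L)$, and let each view reveal one bit from one plane. The words are chosen so that the decoder is continuous and a fixed fraction of the bits says nothing about the parity of the sector. The two priors differ by a product of signed densities that alternate between sectors. The difference is invisible until every plane has been viewed $\Omega(\log L)$ times.
\end{proof}

\noindent
\textbf{\textsc{Case Study 2: Unreadable Viewpoints.}}
Theorem~\ref{thm:main}(c) replaces readability by finite ambiguity. The two cannot both be dropped.

\begin{proposition}\label{prop:unread}
For every $V$ there are two distinguishable models, with standard Gaussian content in $\R^2$ and a uniform viewpoint on $[0,2]$, that have the same law of $V$ views and admit no alignment.
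\end{proposition}

\section{Conclusion \& Discussion}

Identifying an object representation does not require the observed views to resolve each scene. For distinguishable piecewise affine models with readable viewpoints, the worst-case number of views is $\Theta(n\log L)$. The remaining freedom is the affine family \eqref{eq:form}, and explicit conditions on the prior reduce it to $\sim_s$. This is consistent with the report of \citet{kori2025} that violating viewpoint sufficiency had little effect when cameras were sampled anew for each scene.

\medskip\noindent
\textbf{Limitations \& future work.}
The results concern exact equality of population distributions. Informative viewpoints may be rare, so we give no bound on the number of scenes needed for estimation, and we report no experiments. The affine conclusion requires continuous, jointly piecewise affine decoders, which excludes exact softmax masks. It also requires a distinguishable learner, although Lemma~\ref{lem:law} does not. The lower bound uses one slot of dimension $n$. We do not know whether $Kd\log L$ views are needed when $d$ is fixed and $K$ grows, nor the best constant.

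\appendix
\section{Proofs}\label{app:proofs}

We use the following fact repeatedly. If an affine map agrees, at each point of a nonempty open subset of an affine space, with one of finitely many affine maps, then it equals one of them on the whole space. Indeed, finitely many proper affine subspaces cannot cover an open set.

\subsection{Lemma~\ref{lem:count} (Finite ambiguity)}\label{app:count}

\begin{proof}
Write $\gC\times\gV$ as a finite union of closed polyhedra $\Pi_j$ on which $f(c,v)=A_jc+B_jv+b_j$. Let $\Pi_j^\circ$ be the interior of $\Pi_j$ relative to $\gC\times\gV$. The union of these interiors is dense, as it is for any finite closed cover. Let $U_j$ be the projection of $\Pi_j^\circ$ to $\gC$; it is open and semilinear. Let $O\subseteq\gC\times\gV^n$ be the relatively open set of $(c,v^1,\dots,v^n)$ for which there are indices $j_1,\dots,j_n$ with
\[
(c,v^i)\in\Pi^\circ_{j_i}\quad\text{for all }i,\qquad\bigcap_{i=1}^n\ker A_{j_i}=\{0\}.
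\]

\emph{Full rank.} Let $c$ lie on the boundary of no $U_j$, which excludes a null set. Put $I=\{j:c\in U_j\}$. Choose an open ball $B$ around $c$ that misses $U_j$ for every $j\notin I$. By density and closedness, $B\times\gV\subseteq\bigcup_{j\in I}\Pi_j$.

Suppose $w\ne0$ lies in $\ker A_j$ for every $j\in I$. For each $v$, the map $t\mapsto f(c+tw,v)$ is continuous and takes finitely many values on the interval where $c+tw\in B$. It is therefore constant there. Hence $\mu_{c+tw}=\mu_c$ on this interval, contradicting distinguishability.

So these kernels have trivial intersection, and some $n$ of them, with repetition allowed, already do. The section of $O$ over $c$ is thus nonempty and relatively open. It has positive $\nu^{\otimes n}$-measure, because $\nu$ has support $\gV$.

\emph{Counting.} Fix $\mathbf v=(v^1,\dots,v^n)$, and put $F_{\mathbf v}(c)=(f(c,v^i))_{i\le n}$. This map agrees at each point with one of at most $L^n$ affine maps. Let $Z$ be the union of the ranges of the non-injective ones. It is a finite union of affine subspaces of dimension less than $n$.

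If $y=F_{\mathbf v}(c)\notin Z$, then $F_{\mathbf v}^{-1}(y)$ has at most $L^n$ points. Readability gives $\gC(y)=F_{\mathbf v}^{-1}(y)$, so $y\in Y_{n,L^n}$. On $\{c:(c,\mathbf v)\in O\}$, the map $F_{\mathbf v}$ agrees at each point with one of finitely many injective affine maps. The preimage of $Z$ under each of them is Lebesgue null. Thus the Borel set
\[
\{(c,\mathbf v)\in O:F_{\mathbf v}(c)\notin Y_{n,L^n}\}
\]
has a null section for every $\mathbf v$. By Fubini's theorem, its section over almost every $c$ is $\nu^{\otimes n}$-null. Together with the first step, this gives $\mu_c^{\otimes n}(Y_{n,L^n})>0$ for almost every $c$.
\end{proof}

The proof uses $L^n$ only to bound the number of affine maps in $F_{\mathbf v}$. For the networks of Remark~\ref{rem:cases}, $F_{\mathbf v}$ is a network on $\R^n$ with $T$ hidden layers of width at most $nW$. Each layer divides each existing linear region into at most $\sum_{i\le n}\binom{nW}{i}\le(\mathrm eW)^n$ regions, by the usual hyperplane count \citep{raghu2017}. The model therefore has ambiguity $(n,\lfloor(\mathrm eW)^{nT}\rfloor)$, and Theorem~\ref{thm:main}(b) gives the bound in the remark.

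\subsection{Lemma~\ref{lem:law} (Determination of the scene law)}

\begin{proof}
\emph{Cancelling the common part.} Suppose $\Lambda'\ne\Lambda$. The Jordan decomposition gives $\Lambda-\Lambda'=t(\Lambda_+-\Lambda_-)$, where $t>0$ and $\Lambda_\pm$ are mutually singular probability measures with $t\Lambda_+\le\Lambda$ and $t\Lambda_-\le\Lambda'$. By linearity, $M_V(\Lambda_+)=M_V(\Lambda_-)$. Fix a Borel set $E$ with $\Lambda_+(E)=1$ and $\Lambda_-(E)=0$. Note that $\Lambda_+$ is the law of $\mu_c$ when $c$ has density
\[
p_+(c)=p(c)\,\frac{d\Lambda_+}{d\Lambda}(\mu_c).
\]

\emph{Recovering the viewpoints.} In the readable case, for each Borel $W\subseteq\gV$ the polynomial $(\mu(r^{-1}W)-\nu(W))^2$ vanishes $\Lambda$-almost surely. Since $V\ge2$, it also has integral zero under $\Lambda'$. Letting $W$ range over a countable generating algebra gives
\begin{equation}\label{eq:marg}
r_\sharp\mu=\nu
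\end{equation}
for $\Lambda'$-almost every $\mu$, and hence for $\Lambda_-$-almost every $\mu$.

\emph{Conditioning.} Draw $\mu$ from $\Lambda_+$ or from $\Lambda_-$, and then draw $V$ independent views from $\mu$. The first $q$ views, denoted $y$, have the same law in both experiments. Let $\Lambda_\pm^y$ be regular conditional laws of $\mu$ given $y$. The conditional law of the other views is $M_{V-q}(\Lambda_\pm^y)$. For almost every $y$ we therefore have
\begin{equation}\label{eq:cond}
M_{V-q}(\Lambda_+^y)=M_{V-q}(\Lambda_-^y),\qquad\Lambda_+^y(E)=1,\qquad\Lambda_-^y(E)=0.
\end{equation}
In the readable case, \eqref{eq:marg} also holds $\Lambda_-^y$-almost surely for almost every $y$.

Realise the first experiment by drawing $c\sim p_+$. Then $c\in\gC(y)$ almost surely. Moreover, $y\in Y_{q,m}$ with positive probability, because $p_+$ is a Lebesgue density. We can thus fix one $y$ that has all the preceding properties and for which
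\[
\Lambda_+^y=\sum_{i=1}^{m'}\pi_i\,\delta_{\mu_{c^i}},\qquad m'\le m,\quad\pi_i>0,
\]
with distinct appearances $\mu_{c^i}$. These all lie in $E$. It remains to show that $\Lambda_-^y$ charges one of them, which contradicts \eqref{eq:cond}.

\emph{The case $V-q\ge2m$.} Let $B_1,B_2,\dots$ be a countable algebra generating the Borel sets of $\R^D$. The function
\[
\mu\longmapsto\prod_{i=1}^{m'}\sum_{j\ge1}2^{-j}\bigl(\mu(B_j)-\mu_{c^i}(B_j)\bigr)^2
\]
is nonnegative and vanishes exactly at the $\mu_{c^i}$. It is a uniform limit of polynomials of degree at most $2m$. Its integral is zero under $\Lambda_+^y$, and hence under $\Lambda_-^y$. So $\Lambda_-^y$ is concentrated on the $\mu_{c^i}$.

\emph{The readable case.} The functions $f(c^i,\cdot)$ are distinct. Start with all $m'$ indices. While at least two remain, choose a viewpoint at which their functions do not all agree. Group the indices by their image at that viewpoint, and keep a smallest group. Each step keeps at most half of the indices. After $\ell\le\lfloor\log_2m\rfloor$ steps, a single index $i$ remains.

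For $s\le\ell$, let $W_s$ be the set of $v\in\gV$ such that $f(c^j,v)\ne f(c^i,v)$ for every $j$ discarded at step $s$. This set is nonempty and relatively open. Put $B_s=\gX_{c^i}\cap r^{-1}(W_s)$, so that $\mu_{c^i}(B_s)=\nu(W_s)>0$. By readability, $f(c^j,v)\in\gX_{c^i}$ implies $f(c^j,v)=f(c^i,v)$. Hence $\mu_{c^j}(B_s)=0$ if $j$ was discarded at step $s$. It follows that
\[
\int\prod_{s=1}^{\ell}\mu(B_s)\,d\Lambda_+^y>0,\qquad
\int\mu(\R^D\setminus\gX_{c^i})\prod_{s=1}^{\ell}\mu(B_s)\,d\Lambda_+^y=0,
\]
where an empty product is $1$. Both integrands have degree at most $\ell+1\le V-q$, so both statements hold for $\Lambda_-^y$ too. Thus $\mu(\gX_{c^i})=1$ with positive $\Lambda_-^y$-probability.

Every $x\in\gX_{c^i}$ satisfies $x=f(c^i,r(x))$. So any such $\mu$ that also satisfies \eqref{eq:marg} equals $f(c^i,\cdot)_\sharp\nu=\mu_{c^i}$. Therefore $\Lambda_-^y$ charges $\mu_{c^i}$.
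\end{proof}

\subsection{Theorem~\ref{thm:main} (Affine equivalence under occlusion)}

The next lemma extends the injective case of \citet{kivva2022} to maps that are injective only modulo a finite group.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $\Gamma$ and $\tilde\Gamma$ be finite groups of linear maps of $\R^n$ and $\R^{\tilde n}$. Suppose that no non-identity element of $\tilde\Gamma$ fixes a hyperplane pointwise. Let $p$ and $\tilde p$ be real-analytic probability densities invariant under the respective groups. Let $\Phi$ and $\tilde\Phi$ be continuous maps into a common Polish space whose nonempty fibres are exactly the respective orbits, and suppose $\Phi_\sharp p=\tilde\Phi_\sharp\tilde p$.

Suppose also that there is a semilinear $R\subseteq\R^{\tilde n}\times\R^n$ such that, for almost every $z$, the fibre $R_z$ is finite and contains a point $c$ with $\Phi(c)=\tilde\Phi(z)$.

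Then $n=\tilde n$ and $|\Gamma|=|\tilde\Gamma|$, and there is an affine bijection $g$ with $\tilde\Phi=\Phi\circ g$ and $g_\sharp\tilde p=p$.
\end{lemma}

\begin{proof}
\emph{Finitely many affine maps.} Write $R$ as a finite union of sets, each relatively open in an affine subspace. If one of these sets meets a finite fibre, its subspace has no direction $(0,w)$ with $w\ne0$. It then lies in the graph of an affine map. So there are finitely many affine maps $g_j:\R^{\tilde n}\to\R^n$ such that the closed sets
\[
E_j=\{z:\tilde\Phi(z)=\Phi(g_jz)\}
\]
cover almost every point, and hence every point. Enlarge the list so that it is closed under $g\mapsto\gamma g$ for $\gamma\in\Gamma$.

For each pair of distinct maps in the list, choose a hyperplane containing the set where they agree. Let $\Omega$ be an open chamber of this finite arrangement. If $z\in\Omega\cap E_i\cap E_j$, then $g_iz=\gamma g_jz$ for some $\gamma\in\Gamma$. This forces $g_i=\gamma g_j$, and so $E_i=E_j$. Since $\Omega$ is connected, it lies in a single $E_j$. Call the corresponding map $g_\Omega$.

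\emph{Each map preserves the priors.} The map $g_\Omega$ is injective, since otherwise $\tilde\Phi$ would be constant on a segment. Hence $\tilde n\le n$. The range of $\tilde\Phi$ is $\sigma$-compact and has full measure under $\Phi_\sharp p$. Its preimage under $\Phi$ lies in $\bigcup_jg_j(\R^{\tilde n})$. Since $p$ is a density, $\tilde n\ge n$. So $n=\tilde n$ and $g_\Omega$ is bijective.

Choose a ball $B\subseteq\Omega$ such that the $\tilde\Gamma$-translates of $B$ are disjoint and the $\Gamma$-translates of $g_\Omega B$ are disjoint. For compact $T\subseteq B$, the set $\tilde\Phi(T)=\Phi(g_\Omega T)$ has preimages $\tilde\Gamma T$ and $\Gamma g_\Omega T$. Equating their probabilities for all such $T$ gives
\[
|\tilde\Gamma|\,\tilde p(z)=|\Gamma|\,|\det g_\Omega|\,p(g_\Omega z)\qquad(z\in B).
\]
Both sides are analytic, so the identity holds everywhere. Integrating gives $|\tilde\Gamma|=|\Gamma|$, and then $(g_\Omega)_\sharp\tilde p=p$.

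\emph{Gluing.} Let chambers $\Omega$ and $\Omega'$ share a facet in the hyperplane $\{\ell=0\}$, where $\ell$ is affine. By continuity, $g_{\Omega'}z\in\Gamma g_\Omega z$ on the facet. So $g_{\Omega'}=\gamma g_\Omega$ on the whole hyperplane, for one $\gamma\in\Gamma$. The map $\sigma=g_{\Omega'}^{-1}\gamma g_\Omega$ preserves the law $\tilde p$ and fixes the hyperplane pointwise. Thus
\[
\sigma(z)=z+\ell(z)w,\qquad\ell(\sigma z)=\lambda\ell(z),
\]
for some vector $w$ and scalar $\lambda$. For $z\sim\tilde p$, the variable $\ell(z)$ is almost surely nonzero and has the same law as $\lambda\ell(z)$. Hence $|\lambda|=1$.

Suppose $\lambda=-1$. Near a relative interior point of the facet, $\sigma$ maps $\Omega$ into $\Omega'$. For such $z\in\Omega$,
\[
\tilde\Phi(\sigma z)=\Phi(g_{\Omega'}\sigma z)=\Phi(\gamma g_\Omega z)=\tilde\Phi(z).
\]
So $\sigma z\in\tilde\Gamma z$ on an open set, and therefore $\sigma\in\tilde\Gamma$. This contradicts the hypothesis on $\tilde\Gamma$.

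Hence $\lambda=1$, and $\sigma^k(z)=z+k\ell(z)w$. If $w\ne0$, this tends to infinity almost surely, although its law does not depend on $k$. That is impossible. So $\sigma$ is the identity and $g_{\Omega'}=\gamma g_\Omega$ everywhere.

Any two chambers are joined by a chain of chambers sharing facets. Hence one map $g=g_\Omega$ satisfies $\tilde\Phi=\Phi\circ g$ on every chamber, and by continuity everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $n+\lfloor\log_2L^n\rfloor=\lfloor n\log_2(2L)\rfloor$, Lemma~\ref{lem:count} reduces (a) to (b). In cases (b) and (c), Lemma~\ref{lem:law} gives $\tilde\Lambda=\Lambda$.

\emph{Existence of an alignment.} We apply Lemma~\ref{lem:rigid} with $\Phi(c)=\mu_c$, $\tilde\Phi(z)=\tilde\mu_z$, and the semilinear relation
\[
R=\{(z,c):\tilde\gX_z=\gX_c\}.
\]
The fibres of $\Phi$ and $\tilde\Phi$ are the orbits, by distinguishability. A nontrivial slot permutation of $\tilde\gC$ has a fixed space of codimension at least $\tilde d\ge2$.

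It remains to check the condition on $R$. For almost every $c$ there is a tuple $y\in\gX_c^q\cap Y_{q,m}$. Every $c'$ with $\gX_{c'}=\gX_c$ then belongs to the finite set $\gC(y)$. Choose a $\sigma$-compact set of such $c$ of full measure. Its image under $\Phi$ is Borel and has measure one under $\Lambda=\tilde\Lambda$. The analytic density $\tilde p$ is positive almost everywhere, so almost every $z$ satisfies $\tilde\mu_z=\mu_c$ for one of these $c$. Equal measures have equal supports, so $R_z$ contains $c$ and is finite.

The lemma gives $\tilde K!=K!$ and $\tilde K\tilde d=Kd$, so $\tilde K=K$ and $\tilde d=d$. It also gives the alignment $h=g^{-1}$.

\emph{Its form.} For $P\in\Gamma$, the contents $h(Pc)$ and $h(c)$ have the same appearance. Hence $h(Pc)\in\Gamma h(c)$ for all $c$, and so $hPh^{-1}\in\Gamma$. Conjugation by $h$ is thus an automorphism of $\Gamma$. It preserves the dimensions of fixed spaces. A permutation with $k$ cycles has a fixed space of dimension $kd$, so transpositions are sent to transpositions.

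An automorphism of a symmetric group that preserves transpositions is inner \citep[Ch.~7]{rotman1995}. Composing $h$ with a slot permutation gives another alignment, so we may assume that $h$ commutes with $\Gamma$. Its offset then has equal slots. Its linear part has equal diagonal blocks and equal off-diagonal blocks. This is \eqref{eq:form}.
\end{proof}

\subsection{Theorem~\ref{thm:slots} (Slot equivalence)}

\begin{proof}
Let $h$ be as in \eqref{eq:form}. Its linear part acts as $H$ on each slot of a content whose slots sum to zero. Since $K\ge2$ and $h$ is invertible, $H$ is invertible.

\emph{Part (a), sufficiency.} We differentiate cumulant generating functions, as in the Darmois--Skitovich argument. Let $\psi(u)=\log\mathbb E\exp(u\cdot c_1)$, which is finite and smooth on $\R^d$. Put $\Sigma=\psi''(0)$, which is positive definite, and $\Delta(u)=\psi''(u)-\Sigma$. We first show that, in the absence of a Gaussian factor,
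\begin{equation}\label{eq:kernel}
\Delta(u)w=0\text{ for all }u\quad\Longrightarrow\quad w=0.
\end{equation}
Suppose the left side holds with $w\ne0$. Then $w\cdot\nabla\psi(u)=w\cdot\mathbb Ec_1+w^\top\Sigma u$. For $u$ in the hyperplane $w^\top\Sigma u=0$, which is complementary to $w$, integration gives
\[
\psi(u+tw)=\psi(u)+t\,w\cdot\mathbb Ec_1+\tfrac12t^2\,w^\top\Sigma w.
\]
So $w\cdot c_1$ is Gaussian and independent of the complementary coordinates. This is a Gaussian factor, which proves \eqref{eq:kernel}.

The cumulant generating function of $h(c)$ at $(t_1,\dots,t_K)$ is a linear term plus $\sum_j\psi(u_j)$, where $u_j=H^\top t_j+G^\top\sum_kt_k$. The slots of $h(c)$ are independent, so the mixed derivative in $t_1$ and $t_2$ vanishes:
\[
(H+G)\psi''(u_1)G^\top+G\psi''(u_2)(H+G)^\top+\sum_{j\ge3}G\psi''(u_j)G^\top=0.
\]
The map $t\mapsto u$ is bijective, so the $u_j$ can be varied separately. Varying $u_1$ gives
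\begin{equation}\label{eq:delta}
(H+G)\Delta(u)G^\top=0\qquad\text{for all }u.
\end{equation}
If $K\ge3$, varying $u_3$ also gives $G\Delta(u)G^\top=0$. Subtracting and cancelling $H$ yields $\Delta(u)G^\top=0$. Hence $G=0$ by \eqref{eq:kernel}.

Let $K=2$. A law that does not split has no Gaussian factor, so \eqref{eq:kernel} still applies. The matrix $H+2G$ is invertible, since it gives the action of $h$ on contents with equal slots. Put
\[
B=(H+2G)^{-1}G,\qquad A=I-B=(H+2G)^{-1}(H+G).
\]
Equation \eqref{eq:delta} becomes $\Delta B^\top=B\Delta B^\top$. The right side is symmetric, so $\Delta B^\top=B\Delta$. Substituting gives $(B-B^2)\Delta=0$. Transposing and using \eqref{eq:kernel}, we get $B^2=B$. So $A$ and $B$ are complementary projections.

The vectors $Ac_1+Bc_2$ and $Bc_1+Ac_2$ are independent, being affine images of the two slots of $h(c)$. Applying $A$ to the first and $B$ to the second shows that $Ac_1$ and $Bc_1$ are independent. Since the slot law does not split, $B=0$ or $A=0$. In the first case $G=0$. In the second, exchanging the two output slots of $h$ gives an alignment of the required form.

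\emph{Part (a), necessity.} Write every slot as $c_k=(\xi_k,\eta_k)$ in the coordinates of the splitting. If $K\ge3$ and $\xi_k$ is a standard Gaussian, let $h_0$ replace $\xi_k$ by $\xi_k-\frac2K\sum_j\xi_j$. This is an orthogonal map of $(\xi_1,\dots,\xi_K)$. If $K=2$, let $h_0$ exchange $\xi_1$ and $\xi_2$. In both cases, leave the $\eta_k$ unchanged.

The map $h_0$ preserves $p$ and commutes with $\Gamma$. So $\tilde f(c,v)=f(h_0^{-1}c,v)$ defines a distinguishable model with the same priors and scene law. By distinguishability, every alignment equals $Ph_0$ for some $P\in\Gamma$. Each output slot of such a map depends on at least two input slots. The models are therefore not $\sim_s$ equivalent.

\emph{Part (b).} Since $h_\sharp p=\tilde p$, the map $h$ sends components of $p$ to components of $\tilde p$. Take a component with diagonal blocks $\Sigma_1,\dots,\Sigma_K$ such that $\Sigma_k-\Sigma_{k'}$ is invertible. Choose $l\notin\{k,k'\}$. The $(i,l)$ covariance block of its image vanishes for $i=k$ and $i=k'$:
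\[
H\Sigma_iG^\top+G\Sigma_lH^\top+G\Bigl(\sum_j\Sigma_j\Bigr)G^\top=0.
\]
Subtracting the two equations gives $H(\Sigma_k-\Sigma_{k'})G^\top=0$. Hence $G=0$.
\end{proof}

\subsection{Theorem~\ref{thm:view} (View equivalence)}

\begin{proof}
Put $\Phi(c,v)=(c,f(c,v))$ and $\tilde\Phi(c,\tilde v)=(c,\tilde f(h(c),\tilde v))$. Both maps are piecewise affine, and both are injective by readability. Since $\tilde\mu_{h(c)}=\mu_c$, they have the same range, and they send $p\otimes\nu$ and $p\otimes\tilde\nu$ to the same law.

Apply Lemma~\ref{lem:rigid} with trivial groups and the relation $\{\tilde\Phi=\Phi\}$. It gives an affine bijection $g$ with $\tilde\Phi=\Phi\circ g$. This map fixes $c$, so
\[
g(c,\tilde v)=(c,\,Ac+B\tilde v+b)
\]
with $B$ invertible. The second coordinate equals $r(\tilde f(h(c),\tilde v))$. For every $c$, its law under $\tilde v\sim\tilde\nu$ is therefore $r_\sharp\mu_c=\nu$. So $\nu$ is invariant under translation by $Ac$. A probability measure has no nonzero translation symmetry, and hence $A=0$. Take $\omega(v)=B^{-1}(v-b)$.
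\end{proof}

\subsection{Theorem~\ref{thm:lower} (Lower bound)}

\begin{proof}
Put $s=\lfloor\log_2L\rfloor-4\ge8$, $b=\lfloor s/8\rfloor$ and $N=2(2^s-1)$.

\emph{Two codes.} We use Wozencraft's family of codes; see \citet{justesen1972}. Identify the field $\F=\F_{2^s}$ with $\{0,1\}^s$ through a basis. For $\lambda\ne0$, let
\[
Z_\lambda=\{(w,\lambda w):w\in\F\}\subseteq\{0,1\}^{2s}.
\]
Call $\lambda$ \emph{good} if any $b$ coordinates of a uniform element of $Z_\lambda$ are jointly uniform.

If $\lambda$ is not good, some nonempty set of at most $b$ coordinates sums to zero on $Z_\lambda$. This is an identity $\ell_1(w)=\ell_2(\lambda w)$ between $\F_2$-linear functionals that are not both zero. Necessarily $\ell_2\ne0$. If the same identity held for $\lambda'\ne\lambda$, then $\ell_2$ would vanish on $(\lambda-\lambda')\F=\F$. So each set of coordinates excludes at most one $\lambda$. With $H_2$ the binary entropy, the number of excluded values is at most
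\[
\sum_{i\le b}\binom{2s}{i}\le2^{2sH_2(1/16)}\le2^{0.68s}.
\]
Let $\gamma$ generate the multiplicative group of $\F$. Since $2\cdot2^{0.68s}<2^s-1$ for $s\ge8$, we can fix $\lambda$ such that both $\lambda$ and $\lambda\gamma$ are good.

\emph{Labelling a plane.} Let $\rho_i\in\R^2$ be the unit vector at angle $2\pi i/N$, with indices modulo $N$. Sector $i$ is the cone spanned by $\rho_i$ and $\rho_{i+1}$. Label $\rho_{2j}$ by $\gamma^j$ and $\rho_{2j+1}$ by $\lambda\gamma^{j+1}$. Label each sector by the pair $(w,w')$ of labels of its even and odd rays.

Sector $2j$ has label $(\gamma^j,\lambda\gamma^{j+1})$, and sector $2j+1$ has label $(\gamma^{j+1},\lambda\gamma^{j+1})$. So the even sectors list $Z_{\lambda\gamma}\setminus\{0\}$ and the odd sectors list $Z_\lambda\setminus\{0\}$. Consequently,
\begin{equation}\label{eq:balance}
\text{each pattern on at most $b$ given bits occurs equally often in even and odd sectors.}
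\end{equation}

Write a point $u$ of a sector as $u=\alpha(u)\rho_{\rm even}+\beta(u)\rho_{\rm odd}$, with $\alpha,\beta\ge0$. Reading bits as real numbers, define
\[
\varphi(u)=\bigl(\alpha(u)w,\ \beta(u)w'\bigr)\in\R^{2s}.
\]
The functions $\alpha$, $\beta$ and $\varphi$ are nonnegative and linear on each sector. The definitions agree on common rays, so they are continuous. Together they determine $u$: if $\alpha>0$, they reveal $w$ and hence the even ray, and if $\beta>0$, they reveal the odd ray.

\emph{The decoder.} Write $c=(u_1,\dots,u_{n/2})$ with $u_j\in\R^2$, and let $v\sim\gN(0,I_2)$. Divide the view plane into $ns$ equal cones, indexed by pairs $(j,i)$ with $1\le j\le n/2$ and $1\le i\le2s$. Let $\tau(v)$ be the distance from $v$ to the union of their boundary rays. This function is piecewise linear and unbounded on each cone. For $v$ in cone $(j,i)$, set
\[
f(c,v)=\bigl(v,\ \min\{\alpha(u_j),\tau(v)\},\ \min\{\beta(u_j),\tau(v)\},\ \min\{\varphi_i(u_j),\tau(v)\}\bigr).
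\]
The three minima vanish when $v$ lies on a boundary ray, so $f$ is well defined and piecewise affine. It has at most $8N\le2^{s+4}\le L$ pieces at each viewpoint. Viewpoints are readable. The appearance $\mu_c$ determines the function $f(c,\cdot)$. Since $\tau$ is unbounded on each cone, it determines $\alpha$, $\beta$ and $\varphi$ at every $u_j$, and hence determines $c$.

\emph{The priors.} Let $m_i$ be the unit vector bisecting sector $i$. Define
\[
\kappa_\pm(u)=\frac1N\sum_{i=0}^{N-1}(\pm1)^i\,\gN(u;m_i,I_2),\qquad
p(c)=\prod_j\kappa_+(u_j),\qquad
\tilde p(c)=p(c)+\prod_j\kappa_-(u_j).
\]
The density $p$ is a uniform mixture of $N^{n/2}$ distinct Gaussians. The density $\tilde p$ is the uniform mixture of the half whose sector indices have even sum. They have different numbers of components, so neither is an affine image of the other.

\emph{Cancellation.} Reflection in the line through $\rho_k$ sends $\rho_i$ to $\rho_{2k-i}$ and $m_i$ to $m_{2k-i-1}$. It therefore preserves $(\alpha,\beta)$ and changes the sign of $\kappa_-$. In the coordinates $(\alpha,\beta)$, the restriction of $\kappa_-(u)\,du$ to sector $i$ is thus $(-1)^i$ times one fixed signed measure on the quadrant.

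Let $I$ be a set of at most $b$ coordinates, possibly empty. On each sector, $\varphi_I$ is a function of $(\alpha,\beta)$ that depends only on the bits of the label in $I$. By \eqref{eq:balance}, the contributions of the sectors cancel, and so
\begin{equation}\label{eq:cancel}
(\alpha,\beta,\varphi_I)_\sharp\,\kappa_-=0.
\end{equation}

Since $\log_2L\ge12$, we have
\[
b+1\ge\frac{s+1}8>\frac{\log_2L-4}8\ge\frac{\log_2L}{12}.
\]
Hence $V\le\frac1{24}n\log_2L$ implies $V<\frac n2(b+1)$. Fix any $V$ viewpoints. Some plane $j$ is used by at most $b$ of them. The images then depend on $u_j$ only through $(\alpha,\beta,\varphi_I)(u_j)$, for some $I$ with $|I|\le b$. Integrate first over $u_j$ and apply \eqref{eq:cancel}. This shows that the pushforward of $\tilde p-p$ to the $V$ images is zero. Averaging over the viewpoints completes the proof.
\end{proof}

\subsection{Proposition~\ref{prop:unread} (Unreadable viewpoints)}

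\begin{proof}
Let $K=1$, $c=(\xi,\eta)\sim\gN(0,I_2)$ and $\chi(t)=\min\{\max\{t,0\},1\}$. Consider the increasing bijections $\theta$ of $[0,1]$ that are affine between consecutive multiples of $1/(V+2)$. Their values at the interior nodes range over an open subset of $\R^{V+1}$. Put $u=\theta(\chi(\xi))$ and
\[
f_\theta(c,v)=\bigl(\eta,\ \xi-\chi(\xi),\ \chi(v-u)\bigr),\qquad v\text{ uniform on }[0,2].
\]
Given $c$, the third coordinate has law $\frac12\bigl(u\,\delta_0+\mathrm{Leb}_{[0,1]}+(1-u)\,\delta_1\bigr)$. The appearance therefore determines $\eta$, $\xi-\chi(\xi)$ and $u$. It hence determines $c$, and the model is distinguishable.

Outside the strip $0<\xi<1$, the decoder does not depend on $\theta$. Inside the strip the second coordinate is zero, and the conditional law of $V$ views depends on $\xi$ only as a polynomial of degree at most $V$ in $u$. Thus the law of $V$ views depends on $\theta$ only through the $V$ numbers
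\[
\mathbb E\bigl[\theta(\xi)^j\,\mathbf 1\{0<\xi<1\}\bigr],\qquad j=1,\dots,V.
\]
These are continuous in the $V+1$ parameters. By invariance of domain, no continuous map from a nonempty open subset of $\R^{V+1}$ to $\R^V$ is injective. So some $\theta\ne\tilde\theta$ give the same law of $V$ views.

The only map matching their appearances is the identity outside the strip and $(\xi,\eta)\mapsto(\tilde\theta^{-1}(\theta(\xi)),\eta)$ inside it. This map is not affine, so there is no alignment.
\end{proof}

\end{document}
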